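# RESTRICTED SHRINKAGE FACTORS AND THE LIMITS OF THE INTEGRAL INEQUALITY IN THE STEIN PROBLEM

Claude

*Autonomous unpublished manuscript*

A $p$-variate normal mean is estimated under quadratic loss, the variance being unknown with $n$ residual degrees of freedom. We consider estimators $(1-\xi)X$ whose data-dependent factor $\xi$ must lie in a given closed set $\Xi\subset[0,1]$ containing $0$. It is shown that one of them dominates $X$ if and only if $\int_0^1\lfloor u\rfloor^{-2/p}\,du<\infty$, where $\lfloor u\rfloor$ is the largest element of $\Xi$ not exceeding $u$. For $p\ge3$, the number of elements of $\Xi$ above $\varepsilon$ needed for this is $\log\log(1/\varepsilon)/\log(p/2)+O(1)$, whereas Kubokawa's integral inequality needs a number of order $\log(1/\varepsilon)$. To dominate the James-Stein estimator, the upper limit of this number divided by $\log^2(1/\varepsilon)$ must be at least $(p-2)(n+2)/\{8\sqrt3(n+p)\}$, and this constant is best possible.

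*Key words and phrases:* Decision theory, discontinuous estimator, integral inequality, integral test, James-Stein estimator, lower bound, minimaxity, preliminary test, quantization, unknown variance.

## 1. Introduction

The estimators of Stein (1956) and James and Stein (1961) can be read as data-dependent choices among the linear estimators $(1-\xi)X$. They use a continuum of values of $\xi$. A preliminary test estimator uses only the values $0$ and $1$, and it is not minimax (Sclove, Morris and Radhakrishnan (1972)). Between these extremes lie the procedures which select a tuning constant from a grid. The differential inequality of Efron and Morris (1976) does not apply to them, because their shrinkage functions have downward jumps. The integral inequality of Kubokawa (2009) requires no continuity, and so raises two questions. How thin can the set of values of $\xi$ be if the Stein effect is to survive? How close does the integral inequality come to that limit? This paper answers both. We know of no earlier characterization of these sets; the quantized estimation of Zhu and Lafferty (2014) restricts the number of bits for the whole vector and concerns the maximum risk over a ball.

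To state the results, let $X\sim\mathcal N_p(\theta,\sigma^2I_p)$ and $S/\sigma^2\sim\chi^2_n$ be independent, where $n,p\ge1$ and $\omega=(\theta,\sigma^2)$ is unknown. Let $R(\omega,\hat\theta)$ be the risk under the loss $\|\hat\theta-\theta\|^2/\sigma^2$. We identify a measurable function $\xi=\xi(X,S)$ with the estimator $(1-\xi)X$, and write its risk reduction as
$$G(\omega,\xi)=p-R(\omega,(1-\xi)X).$$
Thus $\xi$ is minimax when $G\ge0$ for all $\omega$, and it dominates $X$ when, in addition, $G$ is not identically zero. For $p\ge3$, the James-Stein estimator is $\xi=a_0/W$, where $W=\|X\|^2/S$ and $a_0=(p-2)/(n+2)$. Kubokawa (2009) proved, for $p\ge3$ and bounded $\psi\ge0$, that $\xi=\psi(W)/W$ is minimax if
$$\mathcal I(w)=\psi^2(w)+2\psi(w)-(n+p)\int_0^1z^{n/2}\psi(w/z)\,dz\le0\quad\text{for almost all }w>0.\tag{1.1}$$

Throughout, $\Xi$ is a closed subset of $[0,1]$ which contains $0$ and a positive number, and a *$\Xi$-rule* is a measurable function $\xi(X,S)$ with values in $\Xi$. No equivariance is assumed. Define
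$$\lfloor y\rfloor=\max\{x\in\Xi:x\le y\},\qquad\lceil y\rceil=\min\{x\in\Xi:x\ge y\},\qquad\nu(\varepsilon)=\#(\Xi\cap[\varepsilon,1]),$$
where $\lceil y\rceil$ is used only for $y\le\max\Xi$.

In Section 2, we show that a $\Xi$-rule dominating $X$ exists if and only if
$$\int_0^1\lfloor u\rfloor^{-2/p}\,du<\infty.\tag{1.2}$$
For $\Xi=[0,1]$, this is Stein's condition $p\ge3$. We also find, up to constants depending only on $n$ and $p$, the largest risk reduction of a minimax $\Xi$-rule averaged over a ball about the origin. It follows that for $p\ge3$ the slowest possible growth of $\nu(\varepsilon)$ is $\log\log(1/\varepsilon)/\log(p/2)+O(1)$.

In Section 3, we show that a nonzero solution of (1.1) requires $\nu(\varepsilon)\ge\log(1/\varepsilon)/\log(1+p/n)-O(1)$, and we determine exactly which geometric grids admit one. The integral inequality therefore needs exponentially more values than minimaxity does. Rules which are nonincreasing in $W$ also need the order $\log(1/\varepsilon)$.

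In Section 4, we turn to improvement on the James-Stein estimator for $p\ge3$. We prove that it requires
$$\limsup_{\varepsilon\to0}\frac{\nu(\varepsilon)}{\log^2(1/\varepsilon)}\ge K_*=\frac{(p-2)(n+2)}{8\sqrt3\,(n+p)},\tag{1.3}$$
and that for each $K>K_*$ it is possible with some set satisfying $\nu(\varepsilon)\sim K\log^2(1/\varepsilon)$.

## 2. Integral Test for the Minimaxity

### 2.1. Expressions of the risk

Let $N=n+p$, $\kappa=p/2$, $m=n/2$ and $V=\|X\|^2$. Unless stated otherwise, expectations are taken under $\sigma^2=1$ and $\|\theta\|^2=\lambda$. Let $V_k$ be noncentral chi-square with $p+2k$ degrees of freedom and noncentrality $\lambda$, and let $U$ be uniform on the unit sphere of $\mathbb R^p$, each independent of the other variables. We use the standard identities (Judge and Bock (1978), Appendix B)
$$E[h(V)X^t\theta]=\lambda E[h(V_1)],\qquad E[Vh(V)]=pE[h(V_1)]+\lambda E[h(V_2)],\tag{2.1}$$
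which hold whenever the expectations are finite. For bounded $h$, the Poisson mixture representation also gives
$$2\frac{d}{d\lambda}E[h(V_1)]=E[h(V_2)]-E[h(V_1)].\tag{2.2}$$

For fixed $\sigma$, denote by $\bar G(\lambda)$ the average of $G(\omega,\xi)$ over the ball $\|\theta\|^2\le\lambda\sigma^2$.

**Lemma 1.** *Let $\xi$ be bounded, and fix $\sigma$. Put $\mu_k(v)=E[\xi^k(\sigma\sqrt v\,U,\sigma^2S)]$, $a(\lambda)=E[\mu_1(V_1)]$ and $Q(\lambda)=E[V\mu_2(V)]$. Then the average of $G$ over the sphere $\|\theta\|^2=\lambda\sigma^2$ is*
$$4\lambda^{1-\kappa}\{\lambda^\kappa a(\lambda)\}'-Q(\lambda),\tag{2.3}$$
*and $\bar G(\lambda)=2p\,a(\lambda)-\bar Q(\lambda)$, where $\bar Q(\lambda)=\kappa\lambda^{-\kappa}\int_0^\lambda\ell^{\kappa-1}Q(\ell)\,d\ell$.*

**Proof.** For an orthogonal matrix $\Gamma$,
$$G((\sigma\Gamma\theta,\sigma^2),\xi)=E\big[2\xi(\sigma\Gamma X,\sigma^2S)X^t(X-\theta)-V\xi^2(\sigma\Gamma X,\sigma^2S)\big].\tag{2.4}$$
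Averaging over $\Gamma$ gives $2E[\mu_1(V)X^t(X-\theta)]-Q$. By (2.1) and (2.2), this equals $2pa+4\lambda a'-Q$, which is (2.3). Integration in $\lambda$ gives the last assertion. ■

**Lemma 2.** *Suppose that $h$ is bounded, or that $p\ge3$ and $wh(w)$ is bounded. Then $E[h(W)X^t(X-\theta)]=E[(N-S)h(W)]$. Hence, for $\xi=\xi(W)$ of either kind,*
$$G(\omega,\xi)=E[2(N-S)\xi(W)-V\xi^2(W)].\tag{2.5}$$

**Proof.** Represent $V$ as $\chi^2_{p+2J}$, where $J$ is Poisson with mean $\lambda/2$. The first identity in (2.1) gives $E[h(W)X^t\theta]=E[2Jh(W)]$. Given $J$, the variable $V+S$ is independent of $W$ and has mean $N+2J$. Thus $E[(V+S)h(W)]=E[(N+2J)h(W)]$, and the result follows by subtraction. ■

For a bounded function $\zeta$ on $(0,\infty)$, define
$$\mathcal L_\zeta(t)=\int_0^tu^{m-1}\{Nt-(N+2)u\}\zeta(u)\,du,\qquad\mathcal K_\zeta(t)=\int_0^tu^{m-1}\zeta^2(u)\,du-\mathcal L_\zeta(t).$$

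**Proposition 1.** *Let $\xi=\zeta(1/W)$ with $\zeta$ bounded. If $\mathcal K_\zeta(t)\le0$ for all $t>0$, then $\xi$ is minimax. If this inequality is always strict, then $G(\omega,\xi)>0$ for all $\omega$.*

**Proof.** Given $V=v$, the variable $1/W$ has a density proportional to $u^{m-1}e^{-vu/2}$. The conditional expectation of the integrand in (2.5) is therefore a positive multiple of
$$\int_0^\infty u^{m-1}e^{-vu/2}\{2N\zeta-v(2u\zeta+\zeta^2)\}\,du=-\frac{v^2}{2}\int_0^\infty e^{-vt/2}\mathcal K_\zeta(t)\,dt.$$
The equality follows from Fubini's theorem and
$$e^{-vu/2}=\frac v2\int_u^\infty e^{-vt/2}dt=\frac{v^2}4\int_u^\infty(t-u)e^{-vt/2}dt.\qquad■$$

With $\psi(w)=w\zeta(1/w)$, we have $\mathcal K_\zeta'(t)=t^{m+1}\mathcal I(1/t)$ almost everywhere. Thus the condition in Proposition 1 is (1.1) integrated once more. This one additional integration will suffice for every set satisfying (1.2).

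### 2.2. Derivation of the integral test

For $0<y\le\max\Xi$, let
$$\Phi(y)=\int_1^\infty\lceil yx^{-\kappa}\rceil\,dx=\int_0^1\big\{(y/\lfloor u\rfloor)^{1/\kappa}-1\big\}_+\,du.$$
The second expression follows from Fubini's theorem, since $u<\lceil v\rceil$ is equivalent to $\lfloor u\rfloor<v$. For each $y$, therefore, $\Phi(y)$ is finite if and only if (1.2) holds. In that case $p\ge3$, and $\Phi$ is continuous and nondecreasing with $\Phi(0+)=0$. We can then define the positive nonincreasing function
$$\rho(\lambda)=\max\{y\in(0,\max\Xi]:\Phi(y)\le1/\lambda\}.$$

**Lemma 3.** *Assume (1.2). Then $\lambda^\kappa\rho(\lambda)$ is nondecreasing, and*
$$2^\kappa\rho(2\lambda)\ge\rho(\lambda)\big\{1+\lambda\lceil2^{-\kappa}\rho(\lambda)\rceil/2\big\}.\tag{2.6}$$

**Proof.** For $y=\rho(\lambda)$ and $r\ge1$,
$$r\,\Phi(yr^{-\kappa})=\int_r^\infty\lceil yx^{-\kappa}\rceil dx\le\frac1\lambda-\int_1^r\lceil yx^{-\kappa}\rceil dx.$$
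This gives $\rho(r\lambda)\ge r^{-\kappa}y$. Taking $r=2$ also shows that $\beta=\lambda\lceil2^{-\kappa}y\rceil\le1$. Now take $r=2(1+\beta)/(1+2\beta)\in[1,2]$. The right side is at most $\{1-(r-1)\beta\}/\lambda=r/(2\lambda)$. Hence $\rho(2\lambda)\ge yr^{-\kappa}$, and (2.6) follows from $(2/r)^\kappa\ge2/r\ge1+\beta/2$. ■

**Theorem 1.** *A $\Xi$-rule dominating $X$ exists if and only if (1.2) holds. More precisely, there are positive constants $C_1$ and $C_2$, depending only on $n$ and $p$, with the following properties.*

(a) *If a $\Xi$-rule is minimax and is not almost everywhere zero, then (1.2) holds, and $\bar G(\lambda)\le C_1\rho(1+\lambda)$ for all $\lambda>0$ and all $\sigma$.*

(b) *Under (1.2), there is a $\Xi$-rule, which is a step function of $W$, such that $G>0$ everywhere and $\bar G(\lambda)\ge C_2\rho(1+\lambda)$ for all $\lambda>0$.*

The proof of (a) develops the idea of Stein's (1956) proof of admissibility for $p\le2$, namely a differential inequality for the radial bias. It uses only one value of $\sigma$, so (a) also holds when the variance is known. In (b), rapid alternation between two values replaces randomization, in the spirit of Dvoretzky, Wald and Wolfowitz (1951).

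**Proof of (a).** Use the notation of Lemma 1. Since $a(\lambda)$ is a Poisson mixture of positive numbers, it is positive and smooth, and $e^{\lambda/2}a(\lambda)$ is nondecreasing. Minimaxity and (2.3) give $(\lambda^\kappa a)'\ge0$.

Let $\lambda\ge2p$ and $T=\xi(\sigma\sqrt{V_2}\,U,\sigma^2S)$. By (2.2),
$$E[T]=a+2a'\ge(1-p/\lambda)a\ge a/2.$$
Because $T$ takes values in $\Xi$, the event $T\ge a/4$ implies $T\ge\lceil a/4\rceil$. Hence, by (2.1),
$$Q\ge\lambda E[T^2]\ge\lambda\lceil a/4\rceil\,E[T;\,T\ge a/4]\ge\lambda\lceil a/4\rceil\,a/4.$$
Using (2.3) again, we obtain
$$\{\log(\lambda^\kappa a)\}'\ge\lceil a/4\rceil/16\qquad(\lambda\ge2p).\tag{2.7}$$
If $a$ were bounded away from zero, (2.7) would force exponential growth of $\lambda^\kappa a$, which is impossible since $a\le1$. Thus $z(\lambda)=a(\lambda)^{-1/\kappa}$ is unbounded as $\lambda\to\infty$.

The function $z/\lambda=(\lambda^\kappa a)^{-1/\kappa}$ is nonincreasing, so that $z'\le z/\lambda$. By (2.7),
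$$-\Big(\frac z\lambda\Big)'\ge\frac1{8p}\,\frac z\lambda\,\lceil z^{-\kappa}/4\rceil\ge\frac1{8p}\,z'\,\lceil z^{-\kappa}/4\rceil.$$
Integrate from $\lambda$ to $\Lambda$, and let $\Lambda\to\infty$ along a sequence on which $z(\Lambda)\to\infty$. This yields
$$\frac{z(\lambda)}\lambda\ge\frac1{8p}\int_{z(\lambda)}^\infty\lceil x^{-\kappa}/4\rceil\,dx=\frac{z(\lambda)}{8p}\,\Phi(a(\lambda)/4).$$
Therefore (1.2) holds, and $a(\lambda)\le4\rho(\lambda/(8p))$ for $\lambda\ge2p$. For every $\lambda>0$, Lemmas 1 and 3 now give
$$\bar G(\lambda)\le2p\,a(\lambda)\le2pe^pa(\lambda+2p)\le8pe^p(8p)^\kappa\rho(1+\lambda).\qquad■$$

**Proof of (b).** Put $\tau=m2^{-N-3}<1$, and define
$$y(t)=8^{-\kappa}\rho\Big(\frac1{\tau t}\Big),\quad g(t)=t^{-\kappa}y(t),\quad H(t)=\lceil y(2t)\rceil,\quad F(t)=\int_0^tu^{m-1}y(u)\,du.$$
The functions $y$, $H$ and $F$ are positive and nondecreasing, and $g$ is nonincreasing by Lemma 3.

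We first show that
$$\mathcal L_y(t)\ge4H(t)F(t).\tag{2.8}$$
Write $\mathcal L_y(t)=\int_0^t\{NF(s)-2s^my(s)\}ds$, and note that
$$NF(s)-2s^my(s)=N\int_0^su^{N/2-1}\{g(u)-g(s)\}\,du\ge2(s/2)^{N/2}\{g(s/2)-g(s)\}\ge0.$$
For $t/2\le s\le t$, Lemma 3 gives $2^{-\kappa}\rho(1/(\tau s))\ge y(2t)$. Then (2.6) gives $g(s/2)-g(s)\ge g(t)H(t)/(2\tau t)$. Integrating over this range of $s$, we get
$$\mathcal L_y(t)\ge2^{-N-1}\tau^{-1}t^my(t)H(t).$$
Since $t^my(t)\ge mF(t)$, this proves (2.8).

We next replace $y$ by a function with values in $\Xi$. The function $HF/\{(N+4)(1+t)^2\}$ is bounded away from zero on compact subsets of $(0,\infty)$. Hence $(0,\infty)$ has a locally finite partition into intervals $(\alpha,\beta]$ such that $\beta\le2\alpha$ and
$$\int_\alpha^\beta u^{m-1}du\le\inf_{\alpha\le t\le\beta}\frac{H(t)F(t)}{(N+4)(1+t)^2}.$$
On each interval, let $\zeta=\lfloor y(\alpha)\rfloor$ on an initial part and $\zeta=\lceil y(\beta)\rceil$ on the rest. Since $y$ lies between these two values, the dividing point can be chosen so that $\int_\alpha^\beta u^{m-1}(\zeta-y)\,du=0$. Then $\zeta\le H$, and $\Pi(t)=\int_0^tu^{m-1}(\zeta-y)\,du$ satisfies
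$$|\Pi(t)|\le\frac{H(t)F(t)}{(N+4)(1+t)^2}\le\frac{F(t)}2.$$
It follows that
$$|\mathcal L_\zeta(t)-\mathcal L_y(t)|=\Big|(N+2)\int_0^t\Pi(u)\,du-2t\Pi(t)\Big|\le H(t)F(t),$$
$$\int_0^tu^{m-1}\zeta^2\,du\le H(t)\{F(t)+\Pi(t)\}\le\tfrac32H(t)F(t).$$
Together with (2.8), these give $\mathcal K_\zeta<0$ and $\mathcal K_{2\zeta}\le0$. By Proposition 1, the rule $\xi=\zeta(1/W)$ has $G>0$ everywhere, and $2\xi$ is minimax.

Lemma 1 applied to $2\xi$ gives $\bar Q\le pa$, where $\bar Q$ and $a$ refer to $\xi$. Hence $\bar G\ge pa=pE[\zeta(S/V_1)]$. Since $F+\Pi\ge F/2$, integration by parts against $e^{-vu/2}$ shows that $E[\zeta(S/v)]\ge E[y(S/v)]/2$ for every $v>0$. By Markov's inequality, the event $\{S\ge1,\ V_1\le(2p+4)(1+\lambda)\}$ has probability at least $P(\chi_n^2\ge1)/2$. On this event, Lemma 3 gives
$$y(S/V_1)\ge\{\tau/(16p+32)\}^\kappa\rho(1+\lambda).$$
This proves (b). ■

### 2.3. The number of shrinkage factors and simple examples

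When the positive elements of $\Xi$ form a sequence $\xi_1>\xi_2>\cdots\to0$, condition (1.2) reads
$$\sum_j(\xi_j-\xi_{j+1})\,\xi_{j+1}^{-2/p}<\infty.\tag{2.9}$$

**Proposition 2.** *Let $p\ge3$. If some $\Xi$-rule dominates $X$, then*
$$\nu(\varepsilon)\ge\frac{\log\log(1/\varepsilon)}{\log(p/2)}-O(1)\qquad(\varepsilon\to0).$$
*There is a set $\Xi$ which admits a dominating rule and attains this bound up to $O(1)$.*

**Proof.** We may assume that $\nu(\varepsilon)$ is always finite. A finite set violates (1.2), so the positive elements of $\Xi$ form a sequence satisfying (2.9). For large $j$, the $j$th term is at most $1/2$, so that either $\xi_{j+1}\ge\xi_j/2$ or $\xi_j\le\xi_{j+1}^{1/\kappa}$. In both cases $\xi_{j+1}\ge\xi_j^\kappa$ for large $j$. Thus $\log(1/\xi_j)=O(\kappa^j)$, which gives the bound.

For $\xi_j=\exp(-\kappa^j-j)$, the $j$th term of (2.9) is at most $\exp\{-j+(j+1)/\kappa\}$. The series converges, and this sequence attains the bound. ■

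**Example 1 (Geometric grids).** Let $p\ge3$ and $\Xi=\{0,1,q^{-1},q^{-2},\ldots\}$ for $q>1$. Then $y\le(\kappa-1)\Phi(y)\le qy$, so that $\rho(\lambda)$ has the order $1/\lambda$. Every geometric grid thus retains the order of the average risk reduction of the James-Stein estimator. ■

**Example 2 (Doubly exponential grids).** Let $\xi_j=\exp(-b^j)$ for $b>1$. By (2.9), a dominating rule exists exactly when $p>2b$. Every integer larger than $2$ is therefore the critical dimension for some grid.

Suppose that $p>2b$. Since $\lceil y\rceil\le y^{1/b}$, we have $\rho(\lambda)\ge c\lambda^{-b}$ for some $c>0$ and all large $\lambda$. Since $\Phi(2^\kappa\xi_{j+1})>\xi_j$ for large $j$, we have $\rho(\lambda)\le2^\kappa\lambda^{-b}$ at $\lambda=1/\xi_j$. Hence an average risk reduction of order at least $\lambda^{-b}$ is attainable for all large $\lambda$, and the exponent $b$ cannot be lowered. ■

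## 3. Limits of the Integral Inequality and of Monotone Rules

We now compare (1.2) with what can be obtained from (1.1). A *gap* is an interval $(\alpha,\beta)$ disjoint from $\Xi$ whose endpoints belong to $\Xi$. For $\psi(w)=w\xi(w)$, inequality (1.1) is equivalent to
$$\xi(w)\{2+w\xi(w)\}\le\frac{2N}n\,\bar\xi(w),\qquad\bar\xi(w)=mw^m\int_w^\infty x^{-m-1}\xi(x)\,dx.\tag{3.1}$$
The function $\bar\xi(w)$ is continuous, and is a weighted mean of $\xi$ over $(w,\infty)$. By a *nonzero solution* we mean a $\Xi$-rule $\xi(W)$, not almost everywhere zero, for which $\psi$ is bounded and satisfies (1.1).

**Proposition 3.** (a) *If $\xi$ is a nonzero solution, then every gap $(\alpha,\beta)$ with $\alpha<\operatorname{ess\,sup}\xi$ satisfies $\beta\le(1+p/n)\alpha$. Consequently,*
$$\nu(\varepsilon)\ge\frac{\log(1/\varepsilon)}{\log(1+p/n)}-O(1).$$
(b) *For $\Xi=\{0,1,q^{-1},q^{-2},\ldots\}$ with $q>1$, a nonzero solution exists if and only if*
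$$\tilde q=\frac{q^{n/2+1}-1}{q^{n/2}-1}<1+\frac pn.$$

**Proof.** (a) The set $\{w:\xi(w)\ge\beta\}$ has positive measure, and it is bounded because $\psi$ is. Let $w_1$ be its essential supremum. Then $\bar\xi(w_1)\le\alpha$. Let $w\to w_1$ through points of this set at which (3.1) holds. This gives $\beta\le(N/n)\alpha$.

(b) For $c>0$, put $\xi_c(w)=\lfloor c/w\rfloor$, $w_j=cq^j$ for $j\ge0$, and $w_{-1}=0$. Summing a geometric series gives $\bar\xi_c(w_j)=q^{-j}/\tilde q$. On $(w_{j-1},w_j]$ we therefore have
$$\xi_c(w)=q^{-j},\qquad\bar\xi_c(w)=q^{-j}\{1-(w/w_j)^m(1-1/\tilde q)\}.\tag{3.2}$$
Since $w\xi_c(w)\le c$, the rule $\xi_c$ satisfies (3.1) whenever $2+c\le2N/(n\tilde q)$. This proves sufficiency.

Conversely, let $\xi$ be a nonzero solution and let $c=\operatorname{ess\,sup}w\xi(w)>0$. Then $\xi\le\xi_c$ almost everywhere, so that $\bar\xi\le\bar\xi_c$. Choose points $w$ at which (3.1) holds and along which $w\xi(w)$ tends to $c$ without exceeding it. Writing $\xi(w)=q^{-j}$, we have $w\le w_j$ and $w/w_j\to1$. Then (3.1) and (3.2) yield $2+c\le2N/(n\tilde q)$, and hence $\tilde q<N/n$. ■

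As $q\downarrow1$, we have $\tilde q\to1+2/n$. For $p\ge3$, therefore, $\log(1/\varepsilon)$ is the exact order of $\nu(\varepsilon)$ required by (1.1).

The rule in Theorem 1(b) oscillates, and it is meant to show what is possible rather than for practical use. The next result shows that for sparse sets no nonincreasing function of $W$ can take its place. Let
$$q(\Xi)=\limsup_{y\downarrow0}\frac{\lceil y\rceil}{\lfloor y\rfloor},\qquad e_k=E[(\chi^2_k-N)_+].$$

**Proposition 4.** *Let $p\ge3$. For the existence of a $\Xi$-rule which is a nonincreasing function of $W$ and dominates $X$, the condition $q(\Xi)\le1+p/e_n$ is necessary, and the condition $q(\Xi)<1+(p-2)/e_{n+2}$ is sufficient.*

**Proof.** For necessity, put $h(w)=E[S-N\mid W=w]$. By (2.5), $E[\xi(W)h(W)]\le0$. Also $\xi(\infty)^2E[V]\le2N$ for every $\lambda$, so that $\xi(\infty)=0$.

With $J$ as in Lemma 2, the probability $P(J=j\mid W=w)$ is proportional to
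$$\frac{\Gamma(N/2+j)}{j!\,\Gamma(\kappa+j)}\Big\{\frac{\lambda w}{2(1+w)}\Big\}^j.$$
Since $E[S\mid J,W]=(N+2J)/(1+W)$, a shift of the index $j$ gives
$$h(w)=\frac w{1+w}\Big\{\frac\lambda{1+w}E\Big[\frac{N+2J}{p+2J}\,\Big|\,W=w\Big]-N\Big\}.$$
The conditional distribution of $J$ increases stochastically in $w$, so the expression in braces is strictly decreasing in $w$. Given $w_0>0$, continuity provides $\lambda\in[p(1+w_0),N(1+w_0)]$ for which this expression vanishes at $w_0$. For this $\lambda$, the function $h$ is positive to the left of $w_0$ and negative to the right.

If $\xi(w_0+)=0$, then $E[\xi h]\le0$ would force $\xi=0$ almost everywhere. Thus $\xi$ is everywhere positive. Since $E[h(W)]=-p$, monotonicity gives
$$\xi(w_0-)\,E[h_+(W)]\le\xi(w_0+)\{E[h_+(W)]+p\}.$$
As $w_0\to\infty$, we have $V/\lambda\to1$ in probability, and so
$$E[h_+(W)]\ge E[S-N;\,W<\lambda/N]\to e_n.$$
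Every gap close to zero is crossed by a jump of $\xi$ at some large $w_0$. Hence $q(\Xi)\le1+p/e_n$.

For sufficiency, take $q$ with $q(\Xi)<q<1+(p-2)/e_{n+2}$, and $y_0>0$ such that $\lfloor y\rfloor\ge y/q$ for $y\le y_0$. Let $\xi=\lfloor\min(y_0,c/W)\rfloor$. Given $V=v$, put $f(s)=\min\{1,y_0v/(cs)\}$. Then $\xi$ lies between $cSf(S)/(qv)$ and $cSf(S)/v$. The function $f$ is nonincreasing, and
$$E[S^2f^2(S)]\le n\min(n+2,\,y_0v/c)\le nNf(N).$$
Since $E[S(S-N)_+]=ne_{n+2}$ and $E[S(N-S)_+]=n(e_{n+2}+p-2)$, we obtain
$$v\,E[2(N-S)\xi-v\xi^2\mid V=v]\ge cnf(N)\Big\{\frac{2(e_{n+2}+p-2)}q-2e_{n+2}-cN\Big\}.$$
For a small $c>0$, this is positive for all $v$. ■

**Example 3.** Consider the geometric grid with ratio $q$ when $n=2$ and $p=10$. Here $e_2=2e^{-6}$ and $e_4=16e^{-6}$. The integral inequality has a nonzero solution exactly for $q<5$. A nonincreasing dominating rule exists for $q\le202$ and does not exist for $q\ge2019$. By Theorem 1, some dominating rule exists for every $q$. ■

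## 4. Improvement on the James-Stein Estimator

Assume $p\ge3$. The class of improvements in Theorem 2 of Kubokawa (2009) consists of absolutely continuous shrinkage functions. We now find how many values an improvement needs.

Let $Z$ be the logarithm of a $\chi^2_{n+4}$ variable, and put $k(z)=N\{1/(n+2)-e^{-z}\}$. Then
$$E[k(Z)]=0,\qquad E[Zk(Z)]=\frac N{n+2}\{E\log\chi^2_{n+4}-E\log\chi^2_{n+2}\}=\frac{2N}{(n+2)^2}\equiv\gamma.$$
The constant in (1.3) is $K_*=a_0/(4\sqrt3\,\gamma)$. For functions $\mu_1$ and $\mu_2$ of $w$, define
$$\varphi_1(s)=a_0-e^s\mu_1(e^s),\qquad\varphi_2(s)=a_0^2-2a_0e^s\mu_1(e^s)+e^{2s}\mu_2(e^s),$$
$$\Delta(x)=E[2k(Z)\varphi_1(x-Z)-\varphi_2(x-Z)].$$
Let $G^{JS}$ be the risk reduction of the James-Stein estimator. Use (2.5), $1+a_0=N/(n+2)$ and $E[S^2h(S)]=n(n+2)E[h(e^Z)]$. Whenever the expectations are finite, these give
$$E[2(N-S)\mu_1(W)-V\mu_2(W)]-G^{JS}=n(n+2)E[\Delta(\log V)/V].\tag{4.1}$$
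For a rule $\xi(W)$, we take $\mu_i=\xi^i$. Then $\varphi_2=\varphi_1^2$, and the left side is $G-G^{JS}$.

**Theorem 2.** *Let $p\ge3$. If some $\Xi$-rule has risk no larger than that of the James-Stein estimator for all $(\theta,\sigma^2)$, then (1.3) holds.*

The proof combines the Hunt-Stein averaging argument (see Kiefer (1957)), a Bayes risk comparison of the type used by Blyth (1951), and the classical high-resolution bound of quantization theory (see Gray and Neuhoff (1998)).

**Proof.** *Step 1: Reduction to functions of $W$.* For $i=1,2$, let
$$\mu_i^L(v,s)=\frac1{2L}\int_{-L}^LE[\xi^i(\sqrt{e^uv}\,U,e^us)]\,du.$$
Averaging (2.4) over $\Gamma$ and over $\sigma^2=e^u$ gives
$$E[2\mu_1^L(V,S)X^t(X-\theta)-V\mu_2^L(V,S)]\ge G^{JS}.$$
We have $0\le\mu_i^L\le1$ and $|\mu_i^L(v,s)-\mu_i^L(v/s,1)|\le|\log s|/L$. Along some sequence $L\to\infty$, the functions $\mu_i^L(\cdot,1)$ have weak-star limits $\mu_i$ in $L^\infty(0,\infty)$. Passing to the limit and using Lemma 2, we see that (4.1) is nonnegative for all $\lambda$.

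The inequality $\mu_2^L-2y\mu_1^L+y^2\ge\operatorname{dist}(y,\Xi)^2$ also passes to the limit, first for rational $y$ and then for all $y$ by continuity. Thus, for almost all $s$ and all real $b$,
$$\varphi_2(s)-2b\varphi_1(s)+b^2\ge e^{2s}\operatorname{dist}\big(e^{-s}(a_0-b),\Xi\big)^2.\tag{4.2}$$

*Step 2: A Bayes risk inequality.* Write $k=k(Z)$, and let $Y=\log\chi^2_{p-2}-Z$, the chi-square variable being independent of $Z$. Under the prior $\theta\sim\mathcal N_p(0,(e^x-1)I_p)$ with $x>0$, the variable $V$ is distributed as $e^x\chi_p^2$. Average (4.1) over this prior, and absorb $1/V$ into the chi-square density. The result is
$$E[\varphi_2(x+Y)-2k\varphi_1(x+Y)+k^2]\le E[k^2]<\infty.$$
The integrand on the left is nonnegative by (4.2). Multiply by $\pi(x)=x_+e^{-\eta x}$, where $\eta>0$, and integrate in $x$. Put
$$M_i(s)=E[k^i\pi(s-Y)]\quad(i=0,1,2),\qquad b(s)=M_1(s)/M_0(s).$$
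Tonelli's theorem gives $\int(M_0\varphi_2-2M_1\varphi_1+M_2)\,ds\le\int M_2\,ds<\infty$. Note that $M_1^2/M_0\le M_2$. Completing the square and applying (4.2), we get
$$\int M_0(s)\,e^{2s}\operatorname{dist}\big(e^{-s}\{a_0-b(s)\},\Xi\big)^2ds\le\int\frac{M_1^2(s)}{M_0(s)}\,ds.\tag{4.3}$$

*Step 3: Evaluation as $\eta\to0$.* Write $M_i(s)=e^{-\eta s}A_i(s)$, where $A_i(s)=E[k^ie^{\eta Y}(s-Y)_+]$. We have $E[k]=0$, $E[kY]=-\gamma$ and $E[(1+k^2)e^{|Y|/4}]<\infty$. Hence, uniformly for small $\eta$ and $s\ge1$,
$$A_0(s)=s\{1+O(\eta+1/s)\},\qquad A_1(s)=\gamma+O(\eta s+1/s),\qquad A_0'(s),\,A_1'(s)=O(1).$$
For $s$ beyond a fixed large $s_0$, these give $b=O(\eta+1/s)$, $b'=O(1/s)$ and
$$M_1^2/M_0=e^{-\eta s}\{\gamma^2/s+O(\eta+\eta^2s+s^{-2})\}.$$
The range $s\le s_0$ contributes at most $\int_{-\infty}^{s_0}M_2\,ds\le E[k^2(s_0-Y)_+^2]/2$. The right side of (4.3) is therefore $\gamma^2\log(1/\eta)+O(1)$.

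For the left side, put
$$r(s)=s-\log\{a_0-b(s)\},\qquad d(r)=e^r\operatorname{dist}(e^{-r},\Xi)\le1.$$
For large $s$ and small $\eta$, the integrand is $M_0(a_0-b)^2d(r(s))^2$, and we have $r(s)=s+O(1)$ and $r'(s)=1+O(1/s)$. Fix a small $\delta>0$. If $s_1$ is large and $\eta$ is small, then
$$M_0(a_0-b)^2\ge(1-2\delta)\,a_0^2\,r(s)r'(s)\qquad(s_1\le s\le\delta/\eta).$$
Take $\eta=\delta/(2B)$ and change the variable to $r$. Letting $B\to\infty$ and then $\delta\to0$, we conclude that
$$\limsup_{B\to\infty}\frac1{\log B}\int_1^Br\,d(r)^2\,dr\le\frac{\gamma^2}{a_0^2}.\tag{4.4}$$

*Step 4: Counting.* Suppose that $\nu(e^{-r})\le Kr^2$ for all large $r$. Fix $\delta>0$, and add the points $e^{-i\delta}$, $i=0,1,\ldots$, to $\Xi$. This preserves (4.4) and increases $\nu(e^{-r})$ by $O(r)$. Let $r_1<r_2<\cdots$ be the numbers $r\ge1$ for which $e^{-r}$ belongs to the enlarged set, and put $\delta_j=r_{j+1}-r_j\le\delta$. On $[r_j,r_{j+1}]$ we have $d(r)\ge e^{-\delta}\min(r-r_j,r_{j+1}-r)$, so that
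$$\int_{r_j}^{r_{j+1}}r\,d(r)^2dr\ge e^{-2\delta}r_j\delta_j^3/12.$$
With sums taken over $r_j\le B$, partial summation gives $\sum r_j^{-2}\le2K\log B+O(1)$. By Hölder's inequality,
$$\log B-O(1)\le\sum\frac{\delta_j}{r_j}\le\Big(\sum r_j\delta_j^3\Big)^{1/3}\Big(\sum r_j^{-2}\Big)^{2/3}.$$
Combining these with (4.4) yields $1\le48e^{2\delta}K^2\gamma^2/a_0^2$. Letting $\delta\to0$ gives $K\ge K_*$. ■

To show that $K_*$ is best possible, we discretize a rule with $\psi(w)=a_0-\gamma/\log w$. Maruyama and Strawderman (2017) identified this tail as the boundary of quasi-admissibility. For known variance, Maruyama and Takemura (2025) obtained improvements on the James-Stein estimator with logarithmic tails. As they do, we reduce the final comparison to $\theta=0$ by a monotone likelihood ratio argument.

**Theorem 3.** *Let $p\ge3$ and $K>K_*$. There are a set $\Xi$ with $\nu(\varepsilon)\sim K\log^2(1/\varepsilon)$ and a $\Xi$-rule, which is a nonincreasing function of $W$, whose risk is strictly smaller than that of the James-Stein estimator for all $(\theta,\sigma^2)$.*

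**Proof.** Let $s_j=\sqrt{j/K}$ for $j\ge j_0$. Choose $j_0$ so large that $s_{j_0}\ge1$ and $e^{-s}(a_0-\gamma/s)$ is positive and decreasing for $s\ge s_{j_0}$. The cell $[s_j,s_{j+1})$ has length $\delta_j\sim1/(2Ks_j)$, and we denote its midpoint by $c_j$. Define $\xi_j$ by
$$\xi_j\int_{s_j}^{s_{j+1}}e^s\,ds=\int_{s_j}^{s_{j+1}}(a_0-\gamma/s)\,ds.$$
This is a weighted mean of $e^{-s}(a_0-\gamma/s)$ over the cell. Hence $\xi_j$ is decreasing, and $-\log\xi_j=s_j+O(1)$.

Let $\varphi(s)=a_0-\xi_je^s$ on the $j$th cell, and $\varphi(s)=0$ for $s<s_{j_0}$. On the $j$th cell, $\varphi(s)-\gamma/s$ has mean zero and derivative $-a_0+O(\delta_j)$. Therefore
$$\varphi(s)-\gamma/s=-a_0(s-c_j)+O(\delta_j^2),$$
$$\Pi(s)\equiv\int_{s_{j_0}}^s\{\varphi(u)-\gamma/u\}\,du=\frac{a_0}2\Big\{\frac{\delta_j^2}4-(s-c_j)^2\Big\}+O(\delta_j^3).$$
Thus $s^2\varphi^2(s)$ and $s^2\Pi(s)$ are bounded, and their cell averages tend to $\gamma^2+a_0^2/(48K^2)$ and $a_0/(48K^2)$, respectively.

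We use the following fact. Suppose that $F$ is bounded with cell averages tending to $F_\infty$, and that $h$ is continuous with $h(z)=O(e^{-|z|})$. Then
$$\lim_{x\to\infty}\int_{s_{j_0}}^\infty(x/s)^2F(s)h(x-s)\,ds=F_\infty\int h(z)\,dz.\tag{4.5}$$
Indeed, $x/s\le1+|x-s|$ makes the range of large $|x-s|$ uniformly negligible. On a bounded range of $x-s$, the function $h$ is uniformly continuous, $x/s\to1$, and the cell lengths tend to zero.

Let $f_0$ be the density of $Z$, and let $f_1=kf_0$. The functions $f_0$, $f_1$ and $f_1'$ are $O(e^{-|z|})$, and we have $\int f_1=\int f_1'=0$ and $\int zf_1(z)\,dz=\gamma$. With integrals over $s\ge s_{j_0}$, it follows from (4.5) that
$$x^2\int\varphi^2(s)f_0(x-s)\,ds\to\gamma^2+\frac{a_0^2}{48K^2},$$
$$x^2\int\{\varphi(s)-\gamma/s\}f_1(x-s)\,ds=x^2\int\Pi(s)f_1'(x-s)\,ds\to0.$$
Also, by $x^2/s=x+(x/s)(x-s)$ and dominated convergence,
$$x^2\int(\gamma/s)f_1(x-s)\,ds\to\gamma^2.$$
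The function $\Delta$ associated with $\varphi_1=\varphi$ and $\varphi_2=\varphi^2$ is therefore bounded and satisfies
$$\lim_{x\to\infty}x^2\Delta(x)=\gamma^2-\frac{a_0^2}{48K^2}>0,$$
the inequality being equivalent to $K>K_*$. Hence $\Delta\ge\Delta_*$, where $\Delta_*(x)=c/x^2$ for $x\ge x_0$ and $\Delta_*(x)=-C$ for $x<x_0$, with suitable positive constants $c$, $C$ and $x_0$.

Now consider $\xi^{(L)}(w)=\{a_0-\varphi(L+\log w)\}/w$. By (4.1), its improvement on the James-Stein estimator is at least
$$n(n+2)E[\Delta_*(L+\log V)/V].$$
At $\lambda=0$, the positive part of this expectation is at least a constant times $L^{-2}$, and the negative part is $O(e^{-(p-2)L/2})$. The expectation is thus positive for a large $L$. Its integrand changes sign once, from negative to positive, and the likelihood ratio of $V$ for $\lambda$ against $0$ is nondecreasing. It is therefore positive for every $\lambda$.

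Finally, put $\xi=\min(\xi^{(L)},1)$. This lowers the loss by
$$(\xi^{(L)}-1)_+^2V+2(\xi^{(L)}-1)_+X^t\theta,$$
whose expectation is nonnegative by (2.1). Take $L$ so large that also $a_0e^{L-s_{j_0}}\ge1$. Then $\xi=1$ when $L+\log W<s_{j_0}$, and $\xi=\min(e^L\xi_j,1)$ when $L+\log W$ lies in the $j$th cell. This rule is nonincreasing in $W$. Let $\Xi$ consist of its values and $0$. Since $-\log\xi_j=\sqrt{j/K}+O(1)$, we have $\nu(\varepsilon)\sim K\log^2(1/\varepsilon)$. ■

Theorems 2 and 3 identify $K_*$ as the infimum of the possible constants. They do not decide whether this infimum is attained.
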